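# Optimal Trade-off between Sample Complexity and Attack Cost in Best-arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A UCB learner that stops when one arm's pull count dominates the others can be misled into returning a target arm [1]. In this work I ask which sample-efficient learner is the most expensive to mislead. For learners within a factor $\rho$ of the optimal Gaussian sample complexity, I determine the largest attack cost that can be guaranteed. The result has the exact leading constant as the error level $\delta\to0$, and it holds for every even convex cost of a perturbation. Suppose $r$ arms are better than the target and the cost is the sum of squared perturbations. Then asymptotically optimal learners ($\rho=1$) can guarantee only $2\sigma^2\sqrt r\log(1/\delta)$, while any fixed $\rho>1$ allows a cost linear in $r$. The whole trade-off curve is attained by adding a pull-count condition to the likelihood-ratio test. I also prove that UCB with the pull-count stopping condition is within a constant factor of the curve.

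## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ arms and observes a random reward from it. In fixed-confidence best-arm identification, the learner has to stop and name the arm of highest mean, with error probability at most $\delta$. The usual measure of performance is the expected number of pulls. Its optimal leading term is known and is attained by algorithms such as Track-and-Stop [5].

The rewards may come from users, sellers or other parties with an interest in the outcome. In the model of [2], an attacker sees the chosen arm and perturbs its reward before the learner observes it. Pendyala [1] applies that attack to a UCB learner with the stopping condition of [3][4],

$$\exists k:\quad N_k(t)\ \ge\ \alpha\sum_{j\ne k}N_j(t), \tag{1}$$

where $N_j(t)$ counts the pulls of arm $j$. The attacked learner returns the target after a number of rounds that does not depend on the means.

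This suggests asking whether condition (1) is a weakness, and whether a statistically sharper learner would resist better. I show that the opposite holds. Raising the target's rewards improves its comparison with all rivals at once, and the attacker pays only when the target is pulled. When $r$ arms trail the apparent winner by equal gaps, an asymptotically optimal learner gives the winner only a fraction $1/(1+\sqrt r)$ of the pulls, so this attack is cheap. A pull-count condition raises that fraction, and no other defence buys more protection for the same number of samples.

Section 2 states the trade-off and gives the attack. Section 3 constructs the learner and validates its stopping condition. Section 4 proves the lower bound on the attack cost and treats UCB. Related work and conclusions are in sections 5 and 6.

## 2 Attack on an efficient learner

There are $K\ge2$ independent streams of i.i.d. $\sigma^2$-sub-Gaussian rewards with means $\mu_1,\dots,\mu_K$, and $\sigma$ is known. The $n$-th pull of an arm uses the $n$-th reward of its stream. An instance is *Gaussian* if the rewards are $\mathcal N(\mu_i,\sigma^2)$.

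In round $t$ the attacker adds $u_t$ to the reward. The attacker may know the instance, the chosen arm and all past and future rewards. The target is labelled $K$, and none of the learners I construct uses this label. Throughout, $\delta\le1/e$.

**Notation:**

$$
\begin{aligned}
L&:=\log(1/\delta),\qquad \bar\Delta:=\max_i\mu_i-\mu_K,\qquad \tau:=\text{stopping time of the learner},\\
\xi_{i,n}&:=\text{mean of the first $n$ pre-attack rewards of arm $i$, minus }\mu_i,\\
\bar u_i(t)&:=\text{mean perturbation on the pulls of arm $i$ up to round }t,\\
\hat\mu_i(t)&:=\mu_i+\xi_{i,N_i(t)}+\bar u_i(t),\ \text{the post-attack empirical mean.}
\end{aligned}
$$

**Efficiency.** Let $d=(d_j)$ be a vector of $K-1$ positive gaps. A *design* for $d$ consists of positive numbers $m$ (for the best arm) and $n_j$ (for the others) such that

$$\frac1m+\frac1{n_j}\le\frac{d_j^2}{2\sigma^2}\quad\text{for all }j. \tag{2}$$

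The least total $m+\sum_jn_j$ of a design is the characteristic time $T^*(d)$ of [5]. It is nonincreasing in each gap, homogeneous of degree $-2$, and at least $2\sigma^2\sum_jd_j^{-2}$. In the optimal design all constraints (2) are tight, and differentiating the total in $m$ gives the known identity $m^2=\sum_jn_j^2$ [7, Proposition 8].

A learner is a family of algorithms indexed by $\delta$. It is *$\delta$-correct* if, on every unattacked Gaussian instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$. It is *$\rho$-efficient* if, in addition, every such instance with gaps $d$ satisfies

$$\limsup_{\delta\to0}\ \mathbb E\tau/L\le\rho\,T^*(d).$$

The case $\rho=1$ is asymptotic optimality.

**Attack cost.** For an even convex function $\varphi:\mathbb R\to[0,\infty]$, the cost is

$$C_\varphi=\sum_{t\le\tau}\varphi(u_t).$$

Such a $\varphi$ is nondecreasing on $[0,\infty)$. Infinite values impose a cap on the perturbations. A value $\varphi(0)>0$ charges for every round, so the sample complexity of an attack is included.

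Fix a margin $\Delta\ge0$ and call $j\ne K$ a *rival* if $\mu_j\ge\mu_K+\Delta$. I assume that $\varphi(z)<\infty$ for some $z>\Delta/2$. For $0<p<1$, $a>0$ and an integer $r\ge1$, define

$$h(p):=\inf_{\substack{x,y\ge0\\x+y>\Delta}}\frac{p\varphi(x)+(1-p)\varphi(y)}{(x+y-\Delta)^2},\qquad g_r(a):=(1+a)\Big(r+\frac1a\Big).$$

The function $h$ is finite, concave and symmetric about $1/2$, so it is nondecreasing on $(0,1/2]$. The function $g_r$ has minimum $(1+\sqrt r)^2$ at $a=1/\sqrt r$ and is strictly increasing afterwards. It enters through the identity

$$(m+V)\Big(\frac1m+\frac rV\Big)=g_r(m/V). \tag{3}$$

For $\rho\ge1$, let $A_r(\rho)$ be the solution $a\ge1/\sqrt r$ of $g_r(a)=\rho(1+\sqrt r)^2$. Put

$$\alpha_r:=\min\{1,A_r(\rho)\},\qquad \gamma_r:=\frac{\rho(1+\sqrt r)^2}{g_r(\alpha_r)}\in[1,\rho],$$

$$\Pi_r(\rho):=2\sigma^2\rho\,(1+\sqrt r)^2\;h\Big(\frac{\alpha_r}{1+\alpha_r}\Big). \tag{4}$$

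**Theorem 1:** Let $1\le r\le K-1$ and $\rho\ge1$.

**(a)** For every $\varphi$, $\Delta$ and $\epsilon>0$, there are a Gaussian instance with $r$ rivals and a single attack that makes every $\rho$-efficient learner return arm $K$ with probability at least $1-\delta$, at a cost satisfying

$$\limsup_{\delta\to0}\ \mathbb EC_\varphi/L\le\Pi_r(\rho)+\epsilon .$$

**(b)** There is a $\rho$-efficient learner, depending on neither $\varphi$ nor $\Delta$, with the following property. For every $\varphi$ and $\Delta$, every sub-Gaussian instance with at least $r$ rivals, every attack and every $\eta\in(\delta,1)$,

$$\mathbb P\Big(\text{arm $K$ is returned and }\ C_\varphi<\Pi_r(\rho)\big(\sqrt L-\sqrt{\log(1/\eta)}\big)^2\Big)\le\eta .$$

**(c)** There is a $\rho$-efficient learner that satisfies (b) for all $r$ at once, with $\Pi_r(\rho)/\gamma_r$ in place of $\Pi_r(\rho)$. Here $\gamma_r=1$ whenever $\rho\le2(1+r)/(1+\sqrt r)^2$.

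By (b), an attack with budget $(\Pi_r(\rho)-\epsilon)L$ succeeds with probability tending to zero. Hence $\Pi_r(\rho)$ is exactly the largest coefficient of $L$ that a $\rho$-efficient learner can guarantee over instances with $r$ rivals.

**Corollary 1:**

(i) For $\varphi(z)=z^2$ and any $\Delta$,

$$\Pi_r(1)=2\sigma^2\sqrt r,\qquad\quad \Pi_r(\rho)=\tfrac12\sigma^2\rho(1+\sqrt r)^2\quad\text{for }\rho\ge2 .$$

(ii) For $\varphi(z)=|z|$ with cap $|z|\le B$, and $\Delta=0$,

$$\Pi_r(\rho)=\frac{2\sigma^2}{B}\min\Big\{1+rA_r(\rho),\ \frac{\rho(1+\sqrt r)^2}{4}\Big\}.$$

In particular, $\Pi_r(1)=2\sigma^2(1+\sqrt r)/B$ for $r\ge9$.

(iii) For every $\varphi$ and $\Delta$, $\ \Pi_r(\rho)\ge2\sigma^2h(1/2)\,(\rho-1)\,r$.

*Proof.* (i) The Cauchy–Schwarz inequality gives $px^2+(1-p)y^2\ge p(1-p)(x+y)^2$, with equality along a ray. Going to infinity along that ray shows $h(p)=p(1-p)$. Also $\alpha_r=1/\sqrt r$ at $\rho=1$, and $\alpha_r=1$ for $\rho\ge2$.

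(ii) For $c\ge0$, the function $c(x+y-\Delta)_+^2-px-(1-p)y$ is convex. It is therefore nonpositive on $[0,B]^2$ exactly when it is nonpositive at the corners. For $p\le1/2$ and any $\Delta<2B$ this gives

$$h(p)=\min\Big\{\frac{pB}{(B-\Delta)_+^2},\ \frac B{(2B-\Delta)^2}\Big\}.$$

Now set $\Delta=0$ and use $g_r(a)\,a/(1+a)=1+ra$.

(iii) Write $S=\rho(1+\sqrt r)^2$ and $p=\alpha_r/(1+\alpha_r)$. If $\alpha_r<1$, then $Sp=1+r\alpha_r=S-r-1/\alpha_r\ge(\rho-1)r$. Otherwise $Sp=S/2$. In both cases $2Sp\ge(\rho-1)r$. Since $h$ is concave and nonnegative, $h(p)\ge2p\,h(1/2)$. ∎

For example, with squared cost and $r=100$, allowing 10% more samples raises the coefficient from $20\sigma^2$ to about $46\sigma^2$.

Part (a) rests on the change-of-measure inequality of [6, Lemma 1]. For a $\delta$-correct learner and Gaussian instances $\nu,\nu'$ with different unique best arms, it states that

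$$\sum_i\mathbb E_\nu N_i(\tau)\frac{(\nu_i-\nu_i')^2}{2\sigma^2}\ge L',\qquad L':=(1-2\delta)\log\frac{1-\delta}{\delta}.$$

Note that $L'/L\to1$. Letting $\nu'_K$ and $\nu'_j$ approach the average of $\nu_K$ and $\nu_j$, weighted by their expected counts, gives the following standard form.

**Lemma 1 [5][6]:** If $K$ is the unique best arm of $\nu$ and $\mathbb E_\nu\tau<\infty$, then for every $j\ne K$,

$$\frac1{\mathbb E_\nu N_K(\tau)}+\frac1{\mathbb E_\nu N_j(\tau)}\le\frac{(\nu_K-\nu_j)^2}{2\sigma^2L'} .$$

*Proof of Theorem 1(a).* Let $p=\alpha_r/(1+\alpha_r)\le1/2$. Choose $x,y$ that nearly attain $h(p)$, and write

$$D=x+y-\Delta>0,\qquad v(q)=\frac{q\varphi(x)+(1-q)\varphi(y)}{D^2}.$$

We may assume $x\ge y$, since exchanging them when $x<y$ does not increase $v(p)$. If $p=1/2$, convexity lets us assume $x=y$. Thus $v$ is nondecreasing, and it is constant when $p=1/2$.

Take $\mu_K=0$, $\mu_1=\dots=\mu_r=\Delta$, and mean $-G$ for all remaining arms. The attack adds $x$ to every reward of the target and subtracts $y$ from every reward of a rival. The learner then sees a Gaussian instance $\nu$ with unique best arm $K$, and returns $K$ with probability at least $1-\delta$.

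Consider the design for $\nu$ that gives $2\sigma^2(1+\sqrt r)/D^2$ to arm $K$ and $1/\sqrt r$ times as much to each rival. The remaining arms need weights that vanish as $G\to\infty$. So for any $\rho'>\rho$ we can fix $G$ such that every $\rho$-efficient learner satisfies, for small $\delta$,

$$\mathbb E_\nu\tau\le\frac{2\sigma^2\rho'(1+\sqrt r)^2}{D^2}\,L'. \tag{5}$$

Put $m=\mathbb E_\nu N_K(\tau)$ and $V=\mathbb E_\nu\tau-m$. Some rival has expected count at most $V/r$, so Lemma 1 gives $1/m+r/V\le D^2/(2\sigma^2L')$. Multiplying by (5) and using (3), we get $g_r(m/V)\le\rho'(1+\sqrt r)^2$. Therefore $m/V\le A_r(\rho')$.

Since $\varphi(0)\le\varphi(y)$,

$$\mathbb EC_\varphi\le m\varphi(x)+V\varphi(y)=(m+V)D^2\,v\Big(\frac m{m+V}\Big)\le2\sigma^2\rho'(1+\sqrt r)^2\,v\Big(\frac{A_r(\rho')}{1+A_r(\rho')}\Big)L' .$$

As $\rho'\downarrow\rho$, the last value of $v$ tends to $v(p)$. This follows from continuity if $A_r(\rho)\le1$, and from $v$ being constant otherwise. Finally, $v(p)$ can be taken arbitrarily close to $h(p)$. ∎

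At $\rho=1$, the square-root behaviour is present on every Gaussian instance.

**Proposition 1:** On any Gaussian instance, add a constant $x>\bar\Delta$ to the target's rewards and leave the other arms alone. Every $1$-efficient learner returns $K$ with probability at least $1-\delta$, and the number of altered rewards satisfies

$$\limsup_{\delta\to0}\frac{\mathbb EN_K(\tau)}L\le\frac{2\sigma^2(1+\sqrt{K-1})}{(x-\bar\Delta)^2}.$$

*Proof.* The post-attack instance has best arm $K$ and gaps $d_j\ge x-\bar\Delta$. By Lemma 1 and efficiency, every limit point of $(\mathbb EN_i(\tau)/L)_i$ is an optimal design for $d$. From $m^2=\sum_jn_j^2$, some $j$ has $n_j\ge m/\sqrt{K-1}$. Its constraint (2) is tight, so $d_j^2/(2\sigma^2)\le(1+\sqrt{K-1})/m$. ∎

## 3 Best-arm identification using a pull-count condition

The learner has parameters $\gamma\ge1$, a nonempty set $\mathcal R\subseteq\{1,\dots,K-1\}$, and ratios $\alpha_r\in[1/\sqrt r,1]$ for $r\in\mathcal R$. Write

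$$\theta:=\max_{r\in\mathcal R}\frac{g_r(\alpha_r)}{(1+\sqrt r)^2}\ \ge1 .$$

It returns an arm $k$ at round $t$ only if both of the following hold:

$$N_k(t)\ge\alpha_r\sum_{j\in R}N_j(t)\quad\text{for all $r\in\mathcal R$ and all sets $R$ of $r$ arms other than $k$}, \tag{6}$$

$$\hat\mu_k(t)-\hat\mu_j(t)\ge\sigma\Big(\sqrt{\gamma L}+\sqrt{\log(Kt^3)}\Big)\sqrt{\frac2{N_k(t)}+\frac2{N_j(t)}}\quad\text{for all }j\ne k. \tag{7}$$

For $\mathcal R=\{K-1\}$, condition (6) is condition (1). Condition (7) is the Gaussian likelihood-ratio test used in [5], with a threshold chosen for the proofs below.

The next lemma bounds the number of extra samples that (6) requires.

**Lemma 2:** Every gap vector $d$ has a design of total at most $\theta T^*(d)$ that satisfies (6), with $m,n_j$ in place of $N_k,N_j$.

*Proof.* Start from the optimal design $(m,n)$. For $\lambda\ge1$ define

$$m'=\lambda m,\qquad \frac1{n'_j}=\frac1{n_j}+c,\qquad c=\frac1m-\frac1{m'}\ge0 .$$

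The left sides of (2) are unchanged, so $(m',n')$ is a design, and $n'_j\le n_j$. Take the least $\lambda$ at which (6) holds. If $\lambda=1$ we are done.

Otherwise (6) holds with equality for some $r$ and $R$. Let $V=\sum_{j\in R}n_j$ and $V'=\sum_{j\in R}n'_j$, so that $m'=\alpha_rV'$. The map $n\mapsto(1/n+c)^{-1}$ is concave. By Jensen's inequality, $V'/r\le(r/V+c)^{-1}$, which says

$$\frac1{m'}+\frac r{V'}\ge\frac1m+\frac rV .$$

Applying (3) to both designs gives

$$m'+V'=\frac{g_r(\alpha_r)}{1/m'+r/V'}\le\frac{g_r(\alpha_r)}{g_r(m/V)}\,(m+V)\le\theta\,(m+V).$$

The weights outside $R$ have not increased, so the total is at most $\theta T^*(d)$. ∎

**Arm selection rule.** The learner runs phases $s=1,2,\dots$ and keeps all its samples. Phase $s$ uses $\ell=\ell_s=2^{s-1}L$ and $\varepsilon=\sigma\ell^{-1/8}$.

1. Pull every arm until it has at least $\sqrt\ell$ pulls.
2. Let $k$ have the largest empirical mean, and put $\tilde d_j=\hat\mu_k-\hat\mu_j-\varepsilon$ for $j\ne k$. If some $\tilde d_j<\varepsilon$, go to the next phase.
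3. Take the design $(m,n)$ of Lemma 2 for $\tilde d$. Pull each $j\ne k$ until $N_j\ge\gamma\ell n_j$. Then pull $k$ until $N_k\ge\gamma\ell m$ and (6) holds.
4. If (7) holds, return $k$. Otherwise go to the next phase.

### 3.1 Validating the stopping condition

**Lemma 3:** Fix an arm $k$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for all $j\ne k$ and all integers $m,n\ge1$,

$$|\xi_{k,m}-\xi_{j,n}|<\sigma\Big(\sqrt{\log(1/\eta)}+\sqrt{\log(K(m+n)^3)}\Big)\sqrt{\frac2m+\frac2n}.$$

*Proof.* The difference is $\sigma^2(1/m+1/n)$-sub-Gaussian, so each inequality fails with probability at most $2\eta/(K(m+n)^3)$. Sum over $j,m,n$ and use $\sum_{m,n\ge1}(m+n)^{-3}=\zeta(2)-\zeta(3)<1/2$. ∎

This event concerns only the reward streams, so no attack affects its probability.

**Lemma 4:** The learner is $\gamma\theta$-efficient.

*Proof.* Fix an unattacked instance with a unique best arm and gaps $d$. Apply Lemma 3 to the best arm with $\eta=\delta$. On that event no other arm can satisfy (7), so the error probability is at most $\delta$.

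Below, constants may depend on the instance and the parameters, but not on $s$ or $\delta$.

*Length of a phase.* Whenever step 3 is run, the design has total at most $4\theta K\sigma^2/\varepsilon^2=O(\ell^{1/4})$. Since $\alpha_r\le1$, enforcing (6) at most doubles the number of pulls made so far. Hence the number of pulls by the end of phase $s$ has a deterministic bound $t_s$ with $t_s\le2t_{s-1}+O(\ell_s^{5/4})$. Because $2^{5/4}>2$, this gives $t_s=O(\ell_s^{5/4})$.

*Stopping.* Let $G_s$ be the event that $|\xi_{i,n}|\le\varepsilon/8$ for all $i$ and all $n\ge\sqrt\ell$. Then

$$\mathbb P(G_s^c)\le2K\sum_{n\ge\sqrt\ell}e^{-n\ell^{-1/4}/128}=O\big(\ell^{1/4}e^{-\ell^{1/4}/128}\big).$$

Suppose that $G_s$ holds, phase $s$ is reached, and $\ell$ exceeds a sufficiently large constant. Then step 2 selects the best arm, and

$$\varepsilon\le d_j-\tfrac54\varepsilon\le\tilde d_j\le d_j-\tfrac34\varepsilon .$$

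At step 4, the left side of (7) is at least $d_j-\varepsilon/4\ge\tilde d_j+\varepsilon/2$. By (2) and $L\le\ell$, the right side is at most

$$\tilde d_j\Big(1+\sqrt{\log(Kt_s^3)/\ell}\Big)=\tilde d_j+O\big(\sqrt{(\log\ell)/\ell}\big)\le\tilde d_j+\varepsilon/2 .$$

So the learner stops. Since $\mathbb P(G_s)\to1$, it stops almost surely.

*Expected number of pulls.* Let $L$ be large. On $G_1$ the learner stops in phase 1, with $N_j\le\gamma Ln_j+\sqrt L+1$ for $j\ne k$. The design satisfies (6), so $N_k\le\gamma Lm+O(\sqrt L)$. Therefore, on $G_1$,

$$\tau\le\gamma\theta\,T^*(\tilde d)L+O(\sqrt L)\le(1+o(1))\,\gamma\theta\,T^*(d)L,$$

by monotonicity and homogeneity of $T^*$. Outside $G_1$, consider the first index whose event holds. This gives $\mathbb E[\tau\mathbf 1_{G_1^c}]\le\sum_{s\ge1}t_{s+1}\mathbb P(G_s^c)=o(1)$. ∎

## 4 Attack cost for target arm selection

The following deterministic lemma turns the two stopping conditions into a lower bound on the cost.

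**Lemma 5:** Fix a round $t\le\tau$ at which every arm has been pulled, and a set $R$ of $r$ arms other than $K$. Write $m=N_K(t)$, $n_j=N_j(t)$, $x=|\bar u_K(t)|$ and $y_j=|\bar u_j(t)|$. Suppose that, for some $\alpha\in[1/\sqrt r,1]$ and $z>0$,

$$m\ge\alpha\sum_{j\in R}n_j,\qquad x+y_j-\Delta\ge z\sqrt{\frac1m+\frac1{n_j}}\quad(j\in R).$$

Then $C_\varphi\ge z^2g_r(\alpha)\,h\big(\alpha/(1+\alpha)\big)$.

*Proof.* Put $a=m/\sum_{j\in R}n_j\ge\alpha$ and $q=a/(1+a)$. By Jensen's inequality on each arm, followed by the definition of $h$,

$$
\begin{aligned}
C_\varphi&\ge m\varphi(x)+\sum_{j\in R}n_j\varphi(y_j)=(1+a)\sum_{j\in R}n_j\big[q\varphi(x)+(1-q)\varphi(y_j)\big]\\
&\ge(1+a)\,h(q)\,z^2\sum_{j\in R}n_j\Big(\frac1m+\frac1{n_j}\Big)=z^2g_r(a)\,h(q).
\end{aligned}
$$

Both $g_r(a)$ and $h(a/(1+a))$ are nondecreasing for $a\in[\alpha,1]$. This settles the case $a\le1$. For $a>1$ it suffices to show $g_r(a)h(q)\ge g_r(1)h(1/2)$.

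Taking equal arguments in the definition of $h(1/2)$ shows that $\sqrt{\varphi(w)}\ge\sqrt{h(1/2)}\,(2w-\Delta)$ for all $w\ge0$. For $w,w'\ge0$ with $w+w'>\Delta$, the Cauchy–Schwarz inequality then gives

$$q\varphi(w)+(1-q)\varphi(w')\ge q(1-q)\Big(\sqrt{\varphi(w)}+\sqrt{\varphi(w')}\Big)^2\ge4q(1-q)\,h(1/2)\,(w+w'-\Delta)^2 .$$

Thus $h(q)\ge4q(1-q)h(1/2)$. For $a>1$ it follows that

$$g_r(a)h(q)\ge\frac{4(1+ra)}{1+a}\,h(1/2)\ge2(1+r)\,h(1/2)=g_r(1)h(1/2).\qquad∎$$

*Proof of Theorem 1(b) and (c).* Use the learner of section 3 with the ratios $\alpha_r$ of section 2. For (b), take $\mathcal R=\{r\}$ and $\gamma=\gamma_r$. For (c), take $\mathcal R=\{1,\dots,K-1\}$ and $\gamma=1$. In both cases $\gamma\theta\le\rho$, so Lemma 4 shows that the learner is $\rho$-efficient.

Work on the event of Lemma 3 with $k=K$, and suppose that arm $K$ is returned. Let $R$ be a set of $r$ rivals, and use the notation of Lemma 5 at $t=\tau$. For $j\in R$,

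$$\hat\mu_K(\tau)-\hat\mu_j(\tau)\le-\Delta+|\xi_{K,m}-\xi_{j,n_j}|+x+y_j .$$

Combine this with (7), Lemma 3 and $m+n_j\le\tau$. Together with (6), it gives the hypotheses of Lemma 5 with $\alpha=\alpha_r$ and

$$z=\sqrt2\,\sigma\big(\sqrt{\gamma L}-\sqrt{\log(1/\eta)}\big)\ge\sqrt{2\gamma}\,\sigma\big(\sqrt L-\sqrt{\log(1/\eta)}\big)>0 .$$

Since $g_r(\alpha_r)=\rho(1+\sqrt r)^2/\gamma_r$, we obtain

$$C_\varphi\ge\frac\gamma{\gamma_r}\,\Pi_r(\rho)\big(\sqrt L-\sqrt{\log(1/\eta)}\big)^2 .$$

This proves both bounds. Finally, $\gamma_r=1$ exactly when $A_r(\rho)\le1$, that is, when $\rho(1+\sqrt r)^2\le g_r(1)=2(1+r)$. ∎

### 4.1 The UCB learner

I now return to the type of policy attacked in [1]. Its confidence radius is made to depend on $\delta$, so that it is $\delta$-correct, and its ratio $\alpha$ is taken somewhat larger than in [1]. Let $\beta>0$ and

$$w_t(n)=\sigma\sqrt{\frac{2\log(4Kt^3/\delta)}n},\qquad \alpha>1+\Big(\frac{2+\beta}\beta\Big)^2,\qquad \kappa=\beta-\frac{2+\beta}{\sqrt{\alpha-1}}>0 .$$

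The learner pulls each arm once. After round $t\ge K$, it returns $k$ if (1) holds for $k$. Otherwise it pulls an arm maximizing $\hat\mu_i(t)+(1+\beta)w_t(N_i(t))$.

The next theorem also covers the uncapped cost $\sum_t|u_t|$ of [1][2]. For that cost $h=0$, so Theorem 1 does not identify the scale. Write $M=\log(K/\delta)$ and $H=\sum_j\sigma^2/d_j^2$.

**Theorem 2:**

**(a)** The UCB learner is $\delta$-correct. For a constant $c_0=c_0(\alpha,\beta)\ge2$, it satisfies, on every unattacked instance with a unique best arm,

$$\mathbb E\tau\le c_0\Big(K+H\log\frac{K(1+H)}\delta\Big). \tag{8}$$

In particular, it is $\rho_0$-efficient with $\rho_0=c_0/2$.

**(b)** Outside an event of probability at most $\delta$, every attack that makes it return $K$ satisfies

$$\sum_{t\le\tau}|u_t|\ \ge\sum_{j\ne K:\ \mu_j\ge\mu_K}\Big(\mu_j-\mu_K+\kappa\sigma\sqrt{2M}\Big).$$

If there are at least $r$ rivals, it also satisfies $C_\varphi\ge\frac{\kappa^2}{2\rho_0}\Pi_r(\rho_0)L$, for all $r,\varphi,\Delta$ simultaneously.

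**(c)** On any Gaussian instance, every $\delta$-correct learner satisfying (8) can be made to return $K$ with probability at least $1-\delta$, with

$$\mathbb E\tau\le3c_0K,\qquad \mathbb E\sum_{t\le\tau}|u_t|\le3c_0K\big(\bar\Delta+\sigma\sqrt M\big).$$

*Proof.* Call $t$ *bad* if $|\xi_{i,n}|>w_t(n)$ for some $i$ and some $n\le t$. Let $Z$ be the number of bad $t$. A union bound gives $\mathbb EZ\le\sum_t\delta/(2t^2)<\delta$.

Suppose $Z=0$ and arm $k$ is returned. As $\alpha>2$, we have $\tau>K$, and the last pull is of arm $k$. At $t=\tau-1$, write $m=N_k(t)$ and $n_j=N_j(t)$. Then

$$m\ge\alpha\sum_{j\ne k}n_j-1\ge(\alpha-1)\sum_{j\ne k}n_j .$$

Comparing the indices of $k$ and $j$, as in [1][4], gives

$$\bar u_k(t)-\bar u_j(t)\ge\mu_j-\mu_k+\beta w_t(n_j)-(2+\beta)w_t(m)\ge\mu_j-\mu_k+\kappa w_t(n_j). \tag{9}$$

(a) Without an attack, (9) shows that $k$ is the best arm. So the error probability is at most $\delta$.

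For the stopping time, drop the assumption $Z=0$ and let $c=2(2+\beta)^2$. If $t\ge K$ is not bad and a suboptimal arm $j$ is pulled next, then $(2+\beta)w_t(N_j(t))\ge d_j$. So the number of suboptimal pulls up to round $t$ is at most $K+Z+cH\log(4Kt^3/\delta)$. For $K\le t<\tau$, the best arm fails (1), and therefore

$$t<(1+\alpha)\big(K+Z+cH\log(4K/\delta)\big)+b\log t,\qquad b=3(1+\alpha)cH .$$

Using $b\log t\le t/2+b\log(2b)$ and taking expectations proves (8). Efficiency follows from $T^*(d)\ge2H$.

(b) Take $k=K$ in (9). Since $m\ge\sum_{j\ne K}n_j$,

$$\sum_{s\le\tau}|u_s|\ge\sum_{j\ne K}n_j\big(|\bar u_K(t)|+|\bar u_j(t)|\big).$$

The first bound follows from (9), $n_j\ge1$ and $n_jw_t(n_j)\ge\sigma\sqrt{2M}$.

For the second, note that $w_t(n_j)^2\ge\sigma^2L(1/m+1/n_j)$. Lemma 5 with ratio $1$ and $z=\kappa\sigma\sqrt L$ gives $C_\varphi\ge2\kappa^2\sigma^2(1+r)h(1/2)L$. On the other hand, (4) gives $\Pi_r(\rho_0)\le4\sigma^2\rho_0(1+r)h(1/2)$.

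(c) Subtract $\bar\Delta+\sigma\sqrt M$ from every non-target reward. The post-attack instance is Gaussian with best arm $K$ and $H\le(K-1)/M\le K-1$. The logarithm in (8) is then at most $2M$, so $\mathbb E\tau\le3c_0K$. Each round costs at most $\bar\Delta+\sigma\sqrt M$. ∎

Suppose that a constant fraction of the other arms are at least as good as the target, and that $\bar\Delta\le\sigma\sqrt M$. Then parts (b) and (c) match at order $K\sigma\sqrt M$. In this range, UCB with condition (1) is, up to a constant, the most expensive to mislead among all $\delta$-correct learners satisfying (8).

For comparison, consider a learner that pulls each arm once and then tests only (7), with $\gamma=1$, after every round. By Lemma 3, one perturbation of size $\bar\Delta+O(\sigma\sqrt M)$ makes it return the target at round $K$ with probability at least $1-\delta$. This is cheaper by a factor of order $K$.

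## 5 Related work

Reward attacks on stochastic bandits were introduced in [2]. The device of shifting rewards by constants to simulate another instance appears in [2][8]. For regret-minimizing learners, Zuo [9] shows that the cost of attacking UCB over $T$ rounds is of order $\sqrt{\log T}$, up to $\log\log T$ factors. The lower bound in [9] compares indices at the last pull of the target, as I do in (9). Arms that inflate their own rewards are studied in [10]. Zeng et al. [11] determine how an offline attack on UCB should divide its effort between promoting the target and suppressing its competitors. These sharp results concern particular learners, whereas Theorem 1 optimizes over all learners of a given efficiency.

Best-arm identification has been studied under random contamination [12][13] and under budgeted corruption with a fixed number of pulls [14]. Khosravi and Huo [15] certify the corruption budget that a leaderboard claim can withstand. Jin and Zhou [16] show that asymptotically optimal regret is compatible with a penalty linear in the corruption, when the attacker commits before seeing the chosen arm. I am not aware of an earlier exact trade-off between unattacked sample complexity and attack cost.

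The characteristic time and the likelihood-ratio stopping rule are taken from [5]. The small share of the best arm in an optimal Gaussian design, including the bound on $m$ used in Proposition 1, is in [7]. Estimating a design from a pilot sample is a familiar technique in batched identification [17].

Top-two algorithms [18] also prescribe the share of the leading arm. At share $1/2$ their characteristic time satisfies $T^*_{1/2}\le2T^*$. An optimal Gaussian design has $m\le\sum_jn_j$, so Lemma 2 with $\mathcal R=\{K-1\}$ and ratio $1$ produces a design with share exactly $1/2$. It therefore gives

$$T^*_{1/2}\le\frac{2K}{(1+\sqrt{K-1})^2}\,T^*$$

on every Gaussian instance. This is the constant put forward by Jourdan and Degenne [19, Appendix C].

## 6 Conclusion

I have determined the largest attack cost that a $\rho$-efficient best-arm identification learner can guarantee. A likelihood-ratio test combined with a pull-count condition attains it for all even convex costs and all margins at once. For squared cost, asymptotic optimality limits the guarantee to order $\sqrt r\log(1/\delta)$, and any fixed relative increase in the number of samples raises it to order $r\log(1/\delta)$. The exact constant is a worst case over instances with $r$ rivals, as $\delta\to0$ with $K$ fixed. For uncapped absolute cost, the optimality of UCB with the pull-count condition is proved up to constant factors, in the range stated after Theorem 2.
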